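# Sharp optimality of sequential group search for high-dimensional interaction models with independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interaction models are often selected by a sequential search over small groups of features, with or without the hierarchy principle. Sufficient conditions for the consistency of such searches are known, but they do not show which search is best. In this paper, we find the sample size needed by a search over groups of $k$ covariates, including its leading constant, as an explicit function of the coefficient vector. We assume independent and identically distributed covariates, bounded or Gaussian, Gaussian errors and ultra-high dimension. The signal-to-noise ratio and the number of terms containing any one covariate may grow only slowly. Interactions may have any fixed order. Above the threshold, a correlation search which ignores hierarchy selects exactly the important covariates. Below it, for a suitable labelling of the covariates, every search over groups of the same size with at most a small power of $p$ steps fails, even if it knows the coefficient pattern. Low-degree polynomial estimators fail as well. Within these classes, imposing hierarchy cannot reduce the sample size to first order, whereas enlarging the groups can reduce it by an unbounded factor.

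*Key Words:* composite feature, computational threshold, correlation search, hierarchy principle, interaction model, low-degree polynomial, selection consistency.

## 1 Introduction

In genetic and medical studies, a response may depend on products of covariates, and the number $p$ of covariates may far exceed the sample size $n$. Comparing all models is then infeasible, so a selection method must restrict its search. The question is how much data a given restriction costs.

One restriction is the hierarchy principle, which admits an interaction only together with one or both of its main effects. It is imposed through constraints in Bien et al. (2013) and through the order of selection in Hao and Zhang (2014) and Hao et al. (2018). Minimax estimation rates under hierarchy are given in Ye and Yang (2019).

Luo and Chen (2021) argued against this restriction. Their sequential interaction group selection (SIGS) method searches over the composite features $\{X_j,X_l,X_jX_l\}$ by correlation with the current residual, and then prunes the result. Their consistency theorem allows correlated covariates. With $s$ true features, it assumes $s^3\ln p/n\to0$, coefficients much larger than $\sqrt{s\ln p/n}$, and conditions which make a relevant feature win at each step. It leaves open whether correlation is the best score, whether pairs are the best groups, and whether a method which knows the hierarchical structure could do better.

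Sharper results exist for main-effect models. The sample size $2s\ln(p-s)$ appears for the Lasso in Wainwright (2009) and for orthogonal matching pursuit in Fletcher and Rangan (2012). Bandeira et al. (2022) found a sharp low-degree threshold for detecting a linear model with equal nonzero coefficients.

For nonlinear functions of a fixed number of covariates, the leap complexity of Abbe et al. (2023) and Joshi et al. (2024) counts the covariates which must be discovered together. It determines the power of $p$ in the number of statistical queries, but not a sharp sample size. Small dense subgraphs play a related role in planted graph problems; see Bhaskara et al. (2010) and, for general planted subgraphs, Huleihel (2026). We know of no earlier sharp computational threshold for general interaction models.

In this article, we answer the three questions above for independent covariates, under conditions A1–A3 of Section 2. Let $V$ be the set of important covariates and let $v(K)=\mathrm E\operatorname{Var}(Y\mid X_K)$. For groups of at most $k$ covariates, with $k$ at least the order of the model, the threshold is

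$$
N_k=2\ln p\ \max_{K\subsetneq V}\ \min_{\substack{T\subset V\setminus K\\ 1\le|T|\le k}}\ \frac{|T|\,v(K)}{v(K)-v(K\cup T)},\tag{1}
$$

where a zero denominator gives $+\infty$. A modification of SIGS attains $N_k$ in time $p^{k+o(1)}$ without knowing the coefficients or their number. The regime $n\asymp s\ln p$ is included. We prove two matching lower bounds, one for sequential searches with arbitrary scores and one for low-degree estimators. Neither uses a complexity conjecture, and neither covers all polynomial-time algorithms.

The proofs use several earlier ideas. Comparing a greedy search with a search confined to the true model goes back to Tropp and Gilbert (2007). Low-degree estimation was developed by Schramm and Wein (2022) and Sohn and Wein (2025), and functions of low coordinate degree by Kunisky (2024). We discard a rare event, as in Bandeira et al. (2022), and compare norms under two laws, in the spirit of Carpentier et al. (2025). The main new steps are a deletion argument which controls the data-dependent path, an expansion of the information in a small group of covariates, and the passage from that expansion to both lower bounds.

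Section 2 presents the method and the theorems. Section 3 evaluates the threshold in examples. All proofs are in the supplement which follows the references.

## 2 Sequential group search and its optimality

We first describe the models at which a search should stop. We then give the method and its properties.

### 2.1 The model and its stalled sets

Let $\psi_1,\dots,\psi_m$ be given functions of one covariate. A *simple feature* $\alpha$ consists of a set $\mathrm{pa}(\alpha)\subset\{1,\dots,p\}$ of at most $d$ parents and an index $a_j\le m$ for each parent. Its value is $Z_\alpha=\prod_{j\in\mathrm{pa}(\alpha)}\psi_{a_j}(X_j)$. The empty product is the intercept. We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$, where

$$
Y=\sum_{\alpha\in S}\theta_\alpha Z_\alpha+\sigma e.\tag{2}
$$

Here $S$ is the set of features with nonzero coefficients, $s=|S|$, and $V=\bigcup_{\alpha\in S}\mathrm{pa}(\alpha)\ne\emptyset$. The usual pairwise model has $d=2$, $m=1$ and $\psi_1(x)=x$. Larger $m$ allows factors such as genotypes.

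The order $d$ is fixed, and the other quantities may vary with $n$. We assume the following conditions.

**A1.** The covariates are independent with a common law. The variables $\psi_a(X_j)$, $a\le m$, are orthonormal, have mean zero, and are bounded in absolute value by $B\ge1$. The error $e$ is standard normal and independent of the covariates.

**A2.** Each covariate is a parent of at most $\Delta$ features in $S$. The group size satisfies $k\ge d$.

**A3.** For a sufficiently large constant $C_0$ depending only on $d$, we have $\omega^{C_0}\zeta\to0$, where

$$
\omega=\max\Big\{k,\ \Delta,\ m,\ B,\ \frac{\mathrm EY^2}{\sigma^2},\ \ln n\Big\},\qquad
\zeta=\max\Big\{\frac1{\ln p},\ \frac{\ln p}{n},\ \frac sn\Big\}.
$$

For instance, A3 holds if $\ln p=n^a$ and $s\le n^b$ for fixed $a,b\in(0,1)$, and $\omega$ is at most a sufficiently small power of $n$.

Under A1 the simple features are orthonormal, so

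$$
v(K)=\sigma^2+\sum_{\alpha:\ \mathrm{pa}(\alpha)\not\subset K}\theta_\alpha^2 .
$$

Call $K\subset V$ *$c$-stalled* if

$$
n\,\frac{v(K)-v(K\cup T)}{v(K)}\le 2c\,|T|\ln p\qquad\text{for all }T\subset V\setminus K\text{ with }|T|\le k.\tag{3}
$$

The left side is $n$ times the share of the remaining variation explained by $T$. The right side charges $2c\ln p$ for each new covariate, however many features it brings.

**Lemma 1.** *There is a $c$-stalled set $K_c$ contained in every $c$-stalled set. Moreover, $K_c=V$ if and only if $n>cN_k$.*

### 2.2 The method

Let $\boldsymbol y$ and $\boldsymbol z_\alpha$ be the observed vectors of $Y$ and $Z_\alpha$. Put $\lambda=\Delta B^{2d}\ln n$ and define

$$
\tilde\theta_\alpha=\frac{\boldsymbol z_\alpha^\top\boldsymbol y}{n}\,1\{|\boldsymbol z_\alpha^\top\boldsymbol y|>\lambda\|\boldsymbol y\|\},\qquad
\boldsymbol r_K=\boldsymbol y-\sum_{\mathrm{pa}(\alpha)\subset K}\tilde\theta_\alpha\boldsymbol z_\alpha,\qquad
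t_\alpha(K)=\frac{\boldsymbol z_\alpha^\top\boldsymbol r_K}{\|\boldsymbol r_K\|}.
$$

For $T$ disjoint from $K$, the *composite feature* $\mathcal Z(T\mid K)$ consists of the simple features whose parents lie in $K\cup T$ but not all in $K$. Its score $R(T\mid K)$ is the sum of the $k\Delta$ largest values of $t_\alpha(K)^2$ over $\mathcal Z(T\mid K)$, or of all of them if there are fewer. Fix $\gamma>1$. Throughout, ties are broken by a fixed order.

**Group Search Algorithm**

*Selection of Composite Features:* Start with $K=\emptyset$ and repeat the following.

(i) Find $T^*$ maximizing $R(T\mid K)/|T|$ over the sets $T$ disjoint from $K$ with $1\le|T|\le k$.

(ii) If the maximum exceeds $2\gamma\ln p$ and $|K|<n$, replace $K$ by $K\cup T^*$. Otherwise stop and set $\hat K=K$.

*Selection of Simple Features:* Return $\hat S=\{\alpha:\mathrm{pa}(\alpha)\subset\hat K,\ \tilde\theta_\alpha\neq0\}$.

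The two stages follow SIGS, and the stopping rule resembles the extended BIC of Chen and Chen (2008). There are two essential changes. A composite feature includes the interactions of the new covariates with those already selected, and groups are compared by their score per new covariate. The running time is $p^kn^{O(1)}=p^{k+o(1)}$.

### 2.3 The asymptotic properties

**Theorem 1.** *Assume A1–A3 and fix $c>\gamma>1$. With probability tending to one, $K_c\subset\hat K\subset V$ and $\hat S\subset S$, and $\hat S$ contains every $\alpha$ with $\mathrm{pa}(\alpha)\subset\hat K$ and*

$$
|\theta_\alpha|\ge2\lambda\sqrt{\mathrm EY^2/n}.\tag{4}
$$

For the lower bounds, fix $\varepsilon\in(0,1)$ and a $(1-\varepsilon)$-stalled set $K\ne V$. Write $U=V\setminus K$ and $J=\{1,\dots,p\}\setminus K$. In the *relabelled model*, the covariates of $U$ in (2) are moved to new positions by a uniformly random injection $\pi:U\to J$. The coefficients are unchanged, and so is any hierarchical structure. A procedure may know $K$, $\sigma$, the covariate law and all the coefficients. Only $\pi$ is unknown.

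A *$k$-group search with $L$ steps* chooses sets $T_1,\dots,T_L$ in turn. At step $l$, every nonempty set $T$ of at most $k$ covariates receives a score, and $T_l$ is the set with the highest score. The score may be any measurable function of $T$, the earlier choices, $\boldsymbol y$, and the observations of the covariates in $T\cup T_1\cup\dots\cup T_{l-1}$. The covariates in $\bigcup_lT_l$ are said to be *visited*. The final model may be chosen in any way from the visited covariates.

This class contains the algorithm above. For $k=2$ it contains SIGS, the forward procedures of Hao and Zhang (2014), forward-backward selection of pairwise features, and screening for the top-ranked pairs followed by any further analysis.

**Theorem 2.** *Assume A1–A3. In the relabelled model, the probability that a $k$-group search with at most $p^{\varepsilon/4}$ steps visits any covariate in $\pi(U)$ tends to zero, uniformly over such searches.*

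**Corollary 1.** *Assume A1–A3 and fix $\varepsilon\in(0,1)$.*

*(i) If $n\ge(1+\varepsilon)N_k$ and $1<\gamma<1+\varepsilon$, then $P(\hat K=V)\to1$. If also (4) holds for all $\alpha\in S$, then $P(\hat S=S)\to1$.*

*(ii) If $n\le(1-\varepsilon)N_k$, then for every $k$-group search with at most $p^{\varepsilon/4}$ steps, there is a labelling of the covariates under which the probability of visiting all important covariates tends to zero.*

An estimator might instead pool weak evidence from all groups, as spectral methods do. To treat this, let $W$ consist of $\boldsymbol y$ and the observations of $X_K$, and put

$$
D=\Big\lfloor\frac{k\ln p}{10\ln n}\Big\rfloor .
$$

Let $\mathcal F$ be the class of finite sums of functions, each depending on $W$ and on either at most $k$ columns or at most $D$ entries of the remaining data matrix. For each value of $W$, the summands must be square integrable under the covariate law. In particular, $\mathcal F$ contains all polynomials of degree at most $D$ in the $y_i$ and the $\psi_a(X_{ij})$.

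**Theorem 3.** *Assume A1–A3. In the relabelled model, let $\chi_j=1\{j\in\pi(U_0)\}$, where $j\in J$ and $\emptyset\ne U_0\subset U$. Uniformly in $j$, $U_0$ and $f\in\mathcal F$ with $\mathrm Ef^2<\infty$,*

$$
|\mathrm E(f\chi_j)|\le o(1)\,(\mathrm Ef^2\ \mathrm E\chi_j^2)^{1/2}.
$$

*Consequently, any estimators $f_j\in\mathcal F$ satisfy $\sum_{j\in J}\mathrm E(f_j-\chi_j)^2\ge(1-o(1))|U_0|$. Here $|U_0|$ is the loss of selecting nothing.*

We close this section with three remarks.

First, the theorems and the corollary also hold for standard Gaussian covariates, with ordinary products as features. The algorithm is then run on covariates clipped at $\pm\ln n$ and rescaled, with $B=2\ln n$; see Section S5.

Second, the procedures in the lower bounds know whether the model is hierarchical, while the algorithm does not. Within the two classes, this knowledge cannot reduce the sample size by any fixed fraction.

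Third, the independence in A1 and the restriction on $\Delta$ are used throughout. A covariate with very many weak partners can be detected through the variance of the response (Fan et al., 2016), and we do not claim (1) for such models.

## 3 Examples

Define the largest signal per covariate in a small group by

$$
\rho_k=\max_{T\subset V,\ 1\le|T|\le k}\frac{v(\emptyset)-v(T)}{|T|}.
$$

**Proposition 1.** *Under A1, if every covariate in $V$ belongs to a set attaining $\rho_k$, then $N_k=2\operatorname{Var}(Y)\ln p/\rho_k$, and $K=\emptyset$ attains the maximum in (1).*

For such models under A1–A3, the algorithm finds all important covariates above the threshold. Below it, Theorems 2 and 3 apply with $U=V$.

Take $d=2$, $m=1$, and $s$ nonconstant features with coefficients $\pm\theta$. Put $n_0=2\operatorname{Var}(Y)\ln p/\theta^2$, which is $2s\ln p$ divided by the population $R^2$. Counting features per covariate gives the following values.

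| True features | $N_k/n_0$ |
|---|---|
| Disjoint terms $X_jX_l$ | $2$ |
| Disjoint groups $\{X_j,X_jX_l\}$ | $1$ |
| Disjoint groups $\{X_j,X_l,X_jX_l\}$ | $2/3$ |
| Edges of a regular graph of degree at least 2 and girth above $k$ | $k/(k-1)$ |
| Edges of disjoint cliques of size $b\ge2$ | $2/(\min\{k,b\}-1)$ |
| Edges of the $q$-dimensional cube, with $k\le2^q$ a power of 2 | $2/\log_2k$ |

The last row uses the fact that $t$ vertices of a cube span at most $(t/2)\log_2t$ edges, with equality for subcubes (Hart, 1976).

In the first three rows nothing is gained beyond pairs, which supports the group size used in SIGS. For a long cycle, large groups save almost half of the sample. For cliques, a search over pairs needs $b-1$ times as many observations as a search with $k=b$.

The cube shows that the obstruction is computational. Let $\ln p=n^a$ and $q=\lfloor\sqrt{\ln n}\rfloor$, and choose $\theta$ so that $n=2N_{2^q}$. Corollary 1 with $k=2^q$ gives consistent selection. Now take $k$ to be a power of 2 of order $(\ln n)^2$. Then $N_k/n\to\infty$, so by Theorem 3 polynomials of degree $D\asymp\ln n\,\ln p$ have vanishing correlation with the support.

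## Supplement: technical proofs

By scaling, take $\sigma=1$, so that $1\le v(K)\le\omega$. We write $O^*(x)$ for a quantity bounded in absolute value by $\omega^Cx$ for large $n$, uniformly in all indices, where $C$ depends only on $d$. Finitely many such exponents occur. We fix $C_0$ so large that every $O^*(\zeta^{1/4})$ below tends to zero.

Note that $n^{-1/2}\le\zeta$ and $n^{O^*(1)}=p^{o(1)}$. For large $n$ we have $m(|V|+k)<n$, so at most $n^d$ features have their parents in a given set of $|V|+k$ covariates. Put $\tau=\sqrt{\ln p/n}\le\sqrt\zeta$.

Besides the inequalities of Hoeffding and McDiarmid, we use two standard facts (Vershynin, 2018).

- An average of $n$ independent variables with sub-exponential norm at most $a$ is within $Ca(\sqrt{x/n}+x/n)$ of its mean with probability at least $1-2e^{-x}$.
- The unit sphere of $\mathbb R^q$ has an $\eta$-net of size at most $(3/\eta)^q$. The norm of a vector is at most $(1-\eta)^{-1}$ times its largest inner product with the net. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net.

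### S1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The set $V$ is stalled, so it suffices to show that the intersection $K$ of two $c$-stalled sets $K',K''$ is $c$-stalled.

Otherwise, let $T$ be a smallest set violating (3) at $K$. It is not contained in both $K'$ and $K''$, so assume $T'=T\setminus K'\ne\emptyset$. The smaller set $T\cap K'$ satisfies (3). Therefore

$$
2c|T'|v(K)\ln p<n\{v(K\cup(T\cap K'))-v(K\cup T)\}\le n\{v(K')-v(K'\cup T')\},
$$

since every feature counted in the middle is counted on the right. As $v(K)\ge v(K')$, this contradicts (3) at $K'$.

By (1), a $c$-stalled proper subset of $V$ exists exactly when $n\le cN_k$. ∎

*Proof of Proposition 1.* The choice $K=\emptyset$ in (1) gives the stated value. For any $K\subsetneq V$, take a set $T^\circ\not\subset K$ attaining $\rho_k$ and put $T=T^\circ\setminus K$. Then

$$
v(K)-v(K\cup T)\ge v(T^\circ\cap K)-v(T^\circ)\ge\rho_k|T|.
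$$

Since $v(K)\le v(\emptyset)=\operatorname{Var}(Y)$, no $K$ gives a larger value. ∎

### S2 Proof of Theorem 1

Let $\mathcal A$ be the set of all features with parents in $V$. Let $\Phi=(e,(Z_\alpha)_{\alpha\in S})^\top$, with sample values $\Phi_i$. Then $\mathrm E\Phi\Phi^\top$ is the identity matrix.

**Lemma 2.** *With probability tending to one, the following hold.*

*(a) $\max_{\alpha\in\mathcal A}|\boldsymbol z_\alpha^\top\boldsymbol y/n-\theta_\alpha|\le C\sqrt\Delta B^{2d}(\mathrm EY^2\ln n/n)^{1/2}$.*

*(b) $\|n^{-1}\sum_iw_i\Phi_i\Phi_i^\top-\mathrm E(w\Phi\Phi^\top)\|=O^*(\sqrt\zeta)$ for all $w=Z_\alpha Z_\beta$ with $\alpha,\beta\in\mathcal A$, including $w=1$.*

*(c) $\sum_{i\in I}(u^\top\Phi_i)^2=O^*(s+|I|)$ for all unit vectors $u$ and all $I\subset\{1,\dots,n\}$.*

*Proof.* Changing $X_j$ changes $\sum_{\alpha\in S}u_\alpha Z_\alpha$ by at most $2B^d\sum_{\alpha:j\in\mathrm{pa}(\alpha)}|u_\alpha|$. The squares of these bounds sum to at most $4d\Delta B^{2d}\|u\|^2$. By McDiarmid's inequality, $u^\top\Phi$ has sub-Gaussian norm at most $C\sqrt\Delta B^d\|u\|$.

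Now apply the sub-exponential bound and a union bound. For (a), apply it to $Z_\alpha Y$ with $x=C\ln n$. For (b), apply it to $w(u^\top\Phi)^2$ on a $1/4$-net, with $x=C(s+\ln n)$. For (c), apply it to $(u^\top\Phi_i)^2$, $i\in I$, on the same net, with $x=C(s+|I|\ln n)$. ∎

On this event $\|\boldsymbol y\|^2=(1+o(1))n\mathrm EY^2$, and the error in (a) is $o(\lambda\|\boldsymbol y\|/n)$. Hence, for $\alpha\in\mathcal A$,

$$
\tilde\theta_\alpha=0\ \text{ if }\alpha\notin S,\qquad \tilde\theta_\alpha\ne0\ \text{ if (4) holds},\qquad \tilde\theta_\alpha-\theta_\alpha=O^*(n^{-1/2}).\tag{5}
$$

For $K\subset V$, the $i$th entry of $\boldsymbol r_K$ is therefore $u_K^\top\Phi_i$, where $u_K$ has entries $1$ and $\theta_\alpha-\tilde\theta_\alpha1\{\mathrm{pa}(\alpha)\subset K\}$. Since $\|u_K\|^2=v(K)+O^*(s/n)$, part (b) gives

$$
\|\boldsymbol r_K\|^2=nv(K)\{1+O^*(\sqrt\zeta)\}\qquad\text{for all }K\subset V.\tag{6}
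$$

The *oracle path* is the sequence of sets $K$ obtained when the algorithm considers only groups $T\subset V$. It has at most $n$ members and depends only on $\boldsymbol y$ and the columns in $V$. Write $b(K)=\max\{|\theta_\alpha|:\mathrm{pa}(\alpha)\not\subset K\}$.

**Lemma 3.** *With probability tending to one, for every $K$ on the oracle path and every $\alpha\in S$ with $\mathrm{pa}(\alpha)\not\subset K$,*

$$
\boldsymbol z_\alpha^\top\boldsymbol r_K/n=\theta_\alpha+O^*\big(n^{-1/2}+\sqrt\zeta\,b(K)\big).
$$

*Proof.* Fix $\alpha\in S$ and $j\in\mathrm{pa}(\alpha)$. Put

$$
b_j=\max\{|\theta_\beta|:j\in\mathrm{pa}(\beta)\},\qquad \bar Z=\mathrm E(Z_\alpha\mid Y,X_{V\setminus\{j\}}).
$$

We first bound $\bar Z$. Replacing $X_j$ by $x$ changes the regression function by an amount $h(x)$ with $|h(x)|\le a:=2\Delta B^db_j$. Relative to the marginal law, the conditional law of $X_j$ has density proportional to $\exp\{eh(x)-h(x)^2/2\}$. This density lies in $[\exp(-2\eta),\exp(2\eta)]$, where $\eta=a|e|+a^2/2$. Under the marginal law of $X_j$, the feature $Z_\alpha$ has mean zero. Thus

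$$
|\bar Z|\le B^d\min\{1,\exp(2\eta)-1\}\le O^*(b_j)(1+|e|).
$$

If $\beta\in S$ and $j\notin\mathrm{pa}(\beta)$, then $\mathrm E(\bar ZZ_\beta)=\mathrm E(Z_\alpha Z_\beta)=0$. Let $\bar{\boldsymbol z}$ be the vector of sample values of $\bar Z$. With probability tending to one, simultaneously for all such $\alpha,j,\beta$,

$$
\bar{\boldsymbol z}^\top\boldsymbol z_\beta=O^*(b_j\sqrt n).\tag{7}
$$

Now run the algorithm on the groups $T\subset V\setminus\{j\}$. For each $K$ on this path, $\boldsymbol g_K=\boldsymbol y-\boldsymbol r_K$ is determined by $\boldsymbol y$ and the columns in $V\setminus\{j\}$. Given these data, the entries of $\boldsymbol z_\alpha-\bar{\boldsymbol z}$ are independent, centered and bounded by $2B^d$. Hoeffding's inequality, a union bound over $\alpha$, $j$ and the steps, and (6) give

$$
(\boldsymbol z_\alpha-\bar{\boldsymbol z})^\top\boldsymbol g_K=O^*(\|\boldsymbol g_K\|)=O^*(\sqrt n).
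$$

By (5), $\sum_{\beta\in\mathcal A}|\tilde\theta_\beta|=O^*(\sqrt s)$. So (7) gives $\bar{\boldsymbol z}^\top\boldsymbol g_K=O^*(b_j\sqrt{sn})$.

Deleting groups which have not been chosen does not change a path. Hence every $K$ on the oracle path with $j\notin K$ also lies on the path just considered, and $b_j\le b(K)$ for such $K$. Choose $j\in\mathrm{pa}(\alpha)\setminus K$ and combine the two bounds with Lemma 2(a). ∎

For $K\subset V$, let $\rho_0(K)$ be the maximum of $|T_0|^{-1}\sum_{\alpha\in G}t_\alpha(K)^2$. Here $T_0$ ranges over nonempty sets of at most $k$ covariates outside $V$. The set $G$ consists of at most $k\Delta$ features, each with all parents in $V\cup T_0$ and at least one in $T_0$.

**Lemma 4.** *With probability tending to one, every $K$ on the oracle path satisfies $\rho_0(K)=O^*(\ln p)$, and $\rho_0(K)\le2\gamma\ln p$ if $b(K)\le\zeta^{1/4}$.*

*Proof.* Condition on $\boldsymbol y$ and the columns in $V$, within the event of Lemma 2. This fixes the path, and the other columns keep their original law. For $K$ on the path, put $\boldsymbol a=\boldsymbol r_K/\|\boldsymbol r_K\|$.

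If $\alpha$ has a parent outside $V$, then $t_\alpha(K)=\sum_ia_iZ_{i\alpha}$ is a sum of independent centered variables. Hoeffding's inequality and a union bound over the path and the at most $(1+mp)^d$ features prove the first assertion.

Now suppose $b(K)\le\zeta^{1/4}$. Fix $T_0$, $G$ and a unit vector $(c_\alpha)_{\alpha\in G}$, and put $\xi_i=\sum_{\alpha\in G}c_\alpha Z_{i\alpha}$. These variables are independent, centered and bounded by $O^*(1)$.

*The variance.* Let $w=Z_\beta Z_{\beta'}$ with $\beta,\beta'\in\mathcal A$. Treat $u_K$ as fixed and write $u_K^\top\Phi=F_0+F_1$, where $F_1$ collects the terms with a parent in $\mathrm{pa}(\beta)\cup\mathrm{pa}(\beta')$. There are at most $2d\Delta$ such terms, so $F_1=O^*(\zeta^{1/4})$ by (5) and the bound on $b(K)$. Since $F_0$ is independent of $w$, the population mean of $(u_K^\top\Phi)^2(w-\mathrm Ew)$ is $O^*(\zeta^{1/4})$. Lemma 2(b) and (6) then give

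$$
\sum_ia_i^2Z_{i\beta}Z_{i\beta'}=1\{\beta=\beta'\}+O^*(\zeta^{1/4}).
$$

Factor each $Z_\alpha$, $\alpha\in G$, into a feature on $V$ and a feature on $T_0$. Features on $T_0$ are orthonormal, so the last display implies

$$
\sum_ia_i^2\operatorname{Var}(\xi_i)=1+O^*(\zeta^{1/4}).\tag{8}
$$

*The tail.* Let $I=\{i:a_i^2>\sqrt\zeta/\ln p\}$. Then $|I|\le\ln p/\sqrt\zeta\le n\sqrt\zeta$, and Lemma 2(c) gives $\sum_{i\in I}a_i^2=O^*(\sqrt\zeta)$.

Fix $\gamma'\in(1,\gamma)$ and put $x=(2\gamma'|T_0|\ln p)^{1/2}$. For $i\notin I$ we have $xa_i\xi_i=O^*(\zeta^{1/4})$, so

$$
\ln\mathrm E\exp(xa_i\xi_i)\le(1+o(1))\,x^2a_i^2\operatorname{Var}(\xi_i)/2.
$$

For $i\in I$, Hoeffding's lemma bounds the left side by $O^*(x^2a_i^2)$. By (8), the sum over all $i$ is at most $(1+o(1))x^2/2$. Therefore

$$
P\Big(\sum_ia_i\xi_i>x\Big)\le p^{-(\gamma'-o(1))|T_0|}.
$$

Let $(c_\alpha)$ range over an $\eta$-net with $(1-\eta)^2=\gamma'/\gamma$. For each $T_0$, there are $n^{O^*(1)}=p^{o(1)}$ choices of $K$, $G$ and the net point. The second assertion thus fails with probability at most $\sum_{t\ge1}p^{t-(\gamma'-o(1))t}\to0$. ∎

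*Proof of Theorem 1.* Work on the events of Lemmas 2–4. We show by induction that the algorithm follows the oracle path. Let $K$ be on that path, and let $\rho^*$ be the maximum in step (i) over all groups. If $\rho^*\le2\gamma\ln p$, both searches stop.

Suppose $\rho^*>2\gamma\ln p$. We claim that $\rho_0(K)<\rho^*$. This follows from Lemma 4 if $b(K)\le\zeta^{1/4}$. Otherwise, take $\alpha$ attaining $b(K)$ and the group $\mathrm{pa}(\alpha)\setminus K$. Lemma 3 and (6) give

$$
\rho^*\ge\frac{t_\alpha(K)^2}{d}\ge\frac{nb(K)^2}{2d\omega}\ge\frac{\ln p}{2d\omega\sqrt\zeta},
$$

which exceeds $\rho_0(K)=O^*(\ln p)$. This proves the claim.

For any group $T\not\subset V$, it follows that

$$
R(T\mid K)\le R(T\cap V\mid K)+\rho_0(K)|T\setminus V|<\rho^*|T|.
$$

All maximizers therefore lie in $V$, and both searches take the same step. Hence $\hat K\subset V$, and the assertions about $\hat S$ follow from (5).

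It remains to treat the case $\hat K\ne V$. By the stopping rule, $t_\alpha(\hat K)^2\le2\gamma d\ln p$ whenever $\mathrm{pa}(\alpha)\not\subset\hat K$. Apply Lemma 3 and (6) to the feature attaining $b(\hat K)$ to get $b(\hat K)=O^*(\tau)$. A second application gives

$$
n\theta_\alpha^2/v(\hat K)=t_\alpha(\hat K)^2+O^*(\sqrt\zeta\,\ln p)\qquad(\alpha\in S,\ \mathrm{pa}(\alpha)\not\subset\hat K).
$$

A composite feature contains at most $k\Delta$ members of $S$. So the left side of (3) at $\hat K$ is at most

$$
R(T\mid\hat K)+o(\ln p)\le2(\gamma+o(1))|T|\ln p.
$$

Thus $\hat K$ is $c$-stalled, and it contains $K_c$ by Lemma 1. ∎

### S3 The information in a small group

From now on $K$ is the fixed $(1-\varepsilon)$-stalled set. Put $\delta=\varepsilon/3$, $\kappa=p^{1-\delta}$ and $v=v(K)$. Let $\mathrm p(\cdot\mid\cdot)$ denote a conditional density of $Y$. For $T\subset U$, define the likelihood ratio of one observation by

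$$
L_T=\frac{\mathrm p(Y\mid X_K,X_T)}{\mathrm p(Y\mid X_K)}.
$$

Subtracting from $Y$ the terms with all parents in $K$ does not change $L_T$, and we do so in this section. Let $S'$ be the set of remaining true features. Taking $T=\mathrm{pa}(\alpha)\setminus K$ in (3) shows that $\theta_\alpha=O^*(\tau)$ for $\alpha\in S'$.

**Lemma 5.** *Uniformly over $T\subset U$ with $1\le|T|\le k$,*

$$
\mathrm EL_T^\delta\le1+\frac{\delta(1+\delta)}2\,\frac{v(K)-v(K\cup T)}{v(K)}+O^*(\tau^3).
$$

*Proof.* Let $S_0$ consist of the features in $S'$ with no parent in $T$. Put

$$
Y_0=\sum_{\alpha\in S_0}\theta_\alpha Z_\alpha+e,\qquad H=Y-Y_0.
$$

Then $\sup|H|=O^*(\tau)$, and $X_T$ is independent of $(Y_0,X_K)$. Let $\mathcal G_0$ be generated by $(Y_0,X_K)$, and $\mathcal G$ by $(Y_0,X_K,X_T)$. In this proof, random remainders are measured in $L^2$.

We use the following Gaussian shift. If $h$ is a function of the covariates, then under the weight $\exp(eh-h^2/2)$ the covariates keep their law, and $e-h$ is standard normal and independent of them.

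*Step 1: reduction to a second moment.* Put $\Lambda=\exp(eH-H^2/2)$, $M=\mathrm E(\Lambda\mid\mathcal G)$ and $M_0=\mathrm E(\Lambda\mid\mathcal G_0)$. By the shift, $M$ is the density of the law of $(Y,X_K,X_T)$ relative to that of $(Y_0,X_K,X_T)$. Likewise, $M_0$ is the density with $X_T$ omitted. Since $X_T$ is independent of $(Y_0,X_K)$,

$$
\mathrm EL_T^\delta=\mathrm E\{M_0(M/M_0)^{1+\delta}\}.
$$

For $x\ge0$,

$$
x^{1+\delta}\le1+(1+\delta)(x-1)+\tfrac12\delta(1+\delta)(x-1)^2+|x-1|^3 .
$$

For $x\ge1$ this holds because the third derivative is negative. For $x<1$ it follows from the binomial series in $1-x$, whose coefficients of order two and above are nonnegative and sum to $\delta$.

By Jensen's inequality, $\|M-1\|_4$ and $\|M_0-1\|_4$ are $O^*(\tau)$, and $\mathrm EM_0^{-8}\le\mathrm E\Lambda^{-8}\le2$. Since $\mathrm EM=\mathrm EM_0=1$, Hölder's inequality gives

$$
\mathrm EL_T^\delta\le1+\tfrac12\delta(1+\delta)\,\mathrm E(M-M_0)^2+O^*(\tau^3).\tag{9}
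$$

*Step 2: two identities.* For $j\in U\setminus T$, let $H_j$ be the sum of the terms $\theta_\beta Z_\beta$, $\beta\in S_0$, with parent $j$. Put $h_j=\sup|H_j|$. Then $h_j=O^*(\tau)$ and $\sum_jh_j^2=O^*(1)$.

Under the weight $\Lambda_j=\exp(-eH_j-H_j^2/2)$, the covariate $X_j$ keeps its law and is independent of $e+H_j$, $Y_0$ and the other covariates jointly. So, for every feature $\alpha$ with parent $j$,

$$
\mathrm E(\Lambda_jZ_\alpha\mid\mathcal G)=0,\qquad \mathrm E\{\Lambda_j(e+H_j)Z_\alpha\mid\mathcal G\}=0.
$$

Expanding $\Lambda_j$ yields

$$
\mathrm E(Z_\alpha\mid\mathcal G)=\mathrm E(eH_jZ_\alpha\mid\mathcal G)+O^*(h_j^2),\qquad \mathrm E(eZ_\alpha\mid\mathcal G)=O^*(\tau).\tag{10}
$$

*Step 3: the conditional mean of the error.* Each $\alpha\in S_0$ has a parent $j(\alpha)\in U\setminus T$. Put $\Gamma=\sum_{\alpha\in S_0}\theta_\alpha Z_\alpha H_{j(\alpha)}$. Since $\sum_{\alpha\in S_0}|\theta_\alpha|h_{j(\alpha)}^2=O^*(\tau)$, the first relation in (10) gives

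$$
Y_0=\mathrm E(Y_0\mid\mathcal G)=\mathrm E\{e(1+\Gamma)\mid\mathcal G\}+O^*(\tau).
$$

By orthonormality, $1+\mathrm E\Gamma=\mathrm EY_0^2=v+O^*(\tau^2)$. By A2, each summand of $\Gamma$ shares a covariate with only $O^*(1)$ others. Hence

$$
\operatorname{Var}\Gamma\le O^*(1)\sum_{\alpha\in S_0}\theta_\alpha^2h_{j(\alpha)}^2=O^*(\tau^2).
$$

It follows that

$$
\mathrm E(e\mid\mathcal G)=Y_0/v+O^*(\tau).\tag{11}
$$

*Step 4: conclusion.* Let $g$ be the sum of the terms of $H$ with all parents in $K\cup T$. Then $\sup|g|=O^*(\tau)$, $\mathrm E(g\mid\mathcal G_0)=0$ and $\mathrm Eg^2=v(K)-v(K\cup T)$. Every other term of $H$ has a parent in $U\setminus T$. Since $\Lambda=1+eH+O^*(\tau^2)$, relations (10) and (11) give

$$
M=1+gY_0/v+O^*(\tau^2),\qquad M_0=\mathrm E(M\mid\mathcal G_0)=1+O^*(\tau^2).
$$

Removing from $Y_0$ the $O^*(1)$ terms which share a covariate with $g$ changes it by $O^*(\tau)$ and makes it independent of $g$. Thus $\mathrm E(g^2Y_0^2)=v\mathrm Eg^2+O^*(\tau^3)$, and

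$$
\mathrm E(M-M_0)^2=\mathrm Eg^2/v+O^*(\tau^3).
$$

Substitute this into (9). ∎

Let $Q$ be the law under which all covariate entries outside $K$ are independent with the covariate law. Under $\mathrm E_Q$, the value of $W$ is held fixed. Write $L_{T,i}$ for the value of $L_T$ at observation $i$. Given $W$, the columns in $U$ have density $\prod_iL_{U,i}$ relative to $Q$.

For a function $\ell$ of $W$ and these columns, let $\ell_T$ be its $Q$-conditional expectation given the columns in $T$. Define $\ell_I$ in the same way for a set $I$ of entries.

**Lemma 6.** *There is a function $\ell$ with $0\le\ell\le\prod_iL_{U,i}$ and $\mathrm E_W\mathrm E_Q\ell\to1$ such that*

$$
\ell_T\le\kappa^{|T|}\quad(T\subset U,\ |T|\le k),\qquad \ell_I\le n^{3|I|}\quad\text{for every set }I\text{ of entries}.\tag{12}
$$

*Proof.* Let $\mathcal E$ be the event that $\prod_iL_{T,i}\le\kappa^{|T|}$ for all $T\subset U$ with $|T|\le k$, and that $\mathrm p(Y_i\mid X_{iK})\ge n^{-3}$ for all $i$.

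Since $(1+\delta)(1-\varepsilon)\le1-2\delta$, Lemma 5 and (3) give

$$
\mathrm E\prod_iL_{T,i}^\delta\le p^{\{\delta(1-2\delta)+o(1)\}|T|}.
$$

By Markov's inequality, the first requirement fails with probability at most $\sum_{t\ge1}n^tp^{-(\delta^2-o(1))t}\to0$. Also,

$$
P\{\mathrm p(Y\mid X_K)<n^{-3}\}\le P(|Y|>n)+2n^{-2}\le(\omega+2)/n^2=o(1/n).
$$

Hence $P(\mathcal E)\to1$.

Take $\ell=1_{\mathcal E}\prod_iL_{U,i}$. Then $\ell_T\le\prod_iL_{T,i}$, and $\ell_T$ vanishes where this product exceeds $\kappa^{|T|}$. Similarly, $\ell_I$ is at most a product of likelihood ratios over the rows meeting $I$. The conditional densities of $Y$ are at most one, so each of these ratios is at most $n^3$ unless $\ell$ vanishes identically for that $W$. ∎

### S4 Proofs of Theorem 2, Corollary 1 and Theorem 3

Let $\ell^\pi$ be $\ell$ evaluated at the columns $\pi(a)$, $a\in U$. In the relabelled model, $W$ and $\pi$ are independent. Given both, $\ell^\pi\,dQ$ is dominated by the law of the columns in $J$. The part of the joint law which it omits has total mass $o(1)$, the same for every $\pi$.

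*Proof of Theorem 2.* Suppose the search visits $\pi(U)$. The first chosen group which meets $\pi(U)$ meets it in $\pi(T)$, for some $T\subset U$ with $1\le|T|\le k$.

Run the search again, forbidding all groups which meet $\pi(U\setminus T)$. Up to and including that step, it makes the same choices. So the event $\mathcal B_T$ that this second search visits all of $\pi(T)$ occurs.

The event $\mathcal B_T$ does not depend on the columns in $\pi(U\setminus T)$. By (12),

$$
\mathrm E_Q(\ell^\pi1_{\mathcal B_T})\le\kappa^{|T|}Q(\mathcal B_T).
$$

Under $Q$, given $W$ and $\pi(U\setminus T)$, the second search is independent of $\pi(T)$. It visits at most $kL$ covariates, while $\pi(T)$ is a uniform subset of a set of size at least $p/2$. Hence $\mathrm E_\pi Q(\mathcal B_T)\le(2kL/p)^{|T|}$.

Summing over $T$, the probability in the theorem is at most

$$
o(1)+\sum_{t\ge1}(2nkLp^{-\delta})^t.
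$$

This tends to zero because $L\le p^{\varepsilon/4}$, $\delta=\varepsilon/3$ and $nk=p^{o(1)}$. ∎

*Proof of Corollary 1.* For (i), take $c\in(\gamma,1+\varepsilon)$. Then $K_c=V$ by Lemma 1, and Theorem 1 applies.

For (ii), Lemma 1 gives $K_{1-\varepsilon}\ne V$. Theorem 2 bounds the probability of success averaged over $\pi$, so the same bound holds for some $\pi$. ∎

*Proof of Theorem 3.* Set $\ell=0$ for those $W$ with $\mathrm E_Q\ell<1/2$. Since $\mathrm E_Q\ell\le1$ and its mean tends to one, this removes mass $o(1)$. Call the other values of $W$ good and fix one of them. Write $\|\cdot\|$ for the norm of $L^2(Q)$. For large $n$, we have $k\le D=p^{o(1)}$, $|U|<n$ and $|J|\ge p/2$.

*Step 1: one group.* Let $h$ be a function of the columns in $T\subset U$. If $|T|>k$, assume also that $h$ is a sum of functions of at most $D$ entries. We claim that

$$
|\mathrm E_Q(\ell h)|\le\kappa^{|T|/2}\|h\|.\tag{13}
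$$

For $|T|\le k$, this follows from $\|\ell_T\|^2\le\kappa^{|T|}\mathrm E_Q\ell\le\kappa^{|T|}$.

For $|T|>k$, use the orthogonal Hoeffding decomposition $h=\sum_Ih_I$ over sets of entries. Only sets with $|I|\le D$ occur, and there are at most $n^{2D}$ of them. By (12), $\|\ell_I\|^2\le n^{3D}$. Hence

$$
|\mathrm E_Q(\ell h)|\le\sum_I\|\ell_I\|\,\|h_I\|\le n^{5D/2}\|h\|.
$$

Since $n^{5D}\le p^{k/2}\le\kappa^{|T|}$, the claim follows.

Now let $f=\sum_{C\subset J}f_C$ be the Hoeffding decomposition of $f\in\mathcal F$ over columns. The component $f_C$ depends only on the columns in $C$ and integrates to zero in each of them. It vanishes for $|C|>D$. For $|C|>k$ it is a sum of functions of at most $D$ entries, because the summands of $f$ which involve at most $k$ columns do not contribute to it.

*Step 2: the second moment.* Put $\Pi=\pi(U)$ and $f^\circ=\sum_{C\cap\Pi=\emptyset}f_C$. Use $f^2\ge(f^\circ)^2+2f^\circ(f-f^\circ)$ and orthogonality in the columns outside $\Pi$. This gives

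$$
\mathrm E_Q(\ell^\pi f^2)\ge\frac12\sum_{C\cap\Pi=\emptyset}\|f_C\|^2+2\sum_{C\cap\Pi=\emptyset}\ \sum_{\emptyset\ne A\subset\Pi}\mathrm E_Q(\ell^\pi f_Cf_{C\cup A}).
$$

Apply (13) with the columns in $C$ held fixed, and then the Cauchy–Schwarz inequality. Each term of the double sum is at most $\kappa^{|A|/2}\|f_C\|\,\|f_{C\cup A}\|$ in absolute value.

To average over $\pi$, note that $P(A\subset\Pi)\le(|U|/|J|)^{|A|}$, and that $P(C\cap\Pi\ne\emptyset)\le D|U|/|J|$ for $|C|\le D$. Also,

$$
\sum_{|A|=t}\ \sum_{C\cap A=\emptyset}\|f_C\|\,\|f_{C\cup A}\|\le(|J|^t\|f\|^2)^{1/2}(D^t\|f\|^2)^{1/2}.
$$

Therefore, for large $n$,

$$
\mathrm E_\pi\mathrm E_Q(\ell^\pi f^2)\ge\Big\{\frac12-\frac{D|U|}{2|J|}-2\sum_{t\ge1}\Big(\frac{|U|^2D\kappa}{|J|}\Big)^{t/2}\Big\}\|f\|^2\ge\frac14\|f\|^2,\tag{14}
$$

because $|U|^2D\kappa/|J|\le p^{-\delta+o(1)}$.

*Step 3: the first moment.* We have $\mathrm E_Q(\ell^\pi f)=\sum_{A\subset\Pi}\mathrm E_Q(\ell^\pi f_A)$. Given $\chi_j=1$, the probability that $A\subset\Pi$ is at most $(|U|/|J|)^{|A\setminus\{j\}|}$. Moreover,

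$$
\sum_{A\subset J}\Big(\frac{|U|}{|J|}\Big)^{2|A\setminus\{j\}|}\kappa^{|A|}\le(1+\kappa)\sum_{t\ge0}\Big(\frac{|U|^2\kappa}{|J|}\Big)^t\le4\kappa.
$$

By (13) and the Cauchy–Schwarz inequality,

$$
|\mathrm E_\pi\{\chi_j\,\mathrm E_Q(\ell^\pi f)\}|\le2\sqrt\kappa\,(\mathrm E\chi_j)\,\|f\|.\tag{15}
$$

*Step 4: conclusion.* By (14) and domination, $\mathrm E_W(\|f\|^21\{W\text{ good}\})\le4\mathrm Ef^2$. So by (15), the part of the joint law described by $\ell$ contributes at most $4\sqrt\kappa\,(\mathrm E\chi_j)(\mathrm Ef^2)^{1/2}$ to $|\mathrm E(f\chi_j)|$.

The omitted part has mass $o(1)$ for each $\pi$. By the Cauchy–Schwarz inequality, it contributes at most $\{o(1)\,\mathrm E\chi_j\,\mathrm Ef^2\}^{1/2}$. Since $\chi_j^2=\chi_j$ and $\kappa\,\mathrm E\chi_j\le2np^{-\delta}\to0$, the first assertion follows.

Expanding the square and minimizing over $\mathrm Ef_j^2$ gives $\mathrm E(f_j-\chi_j)^2\ge(1-o(1))\mathrm E\chi_j$. This bound is trivial if $\mathrm Ef_j^2=\infty$. Summing over $j\in J$ proves the second assertion. ∎

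### S5 Gaussian covariates

Let the covariates be standard normal, and let the features in (2) be products of distinct covariates. Let $\psi_1$ clip its argument at $\pm\ln n$ and rescale to unit variance. The scale factor is $1+O(e^{-(\ln n)^2/3})$. Call (2) with this $\psi_1$ and the same coefficients the clipped model. It satisfies A1 with $B=2\ln n$, and it has the same $\mathrm EY^2$ and the same function $v(\cdot)$ as the Gaussian model.

With probability tending to one, no entry of a column in $V$ is clipped. On that event, the conditional means of $\boldsymbol y$ in the two models differ in Euclidean norm by

$$
O\big\{\sqrt{ns\omega}\,(\ln n)^de^{-(\ln n)^2/3}\big\}\to0.
$$

The total variation distance between the two joint laws therefore tends to zero. This transfers Theorems 1 and 2 and Corollary 1.

For Theorem 3, consider the measure on $W$ and the columns in $U$ which $\ell$ defines in the clipped model. Replace it by its minimum with the corresponding law in the Gaussian model. The new measure has mass $1-o(1)$ and is dominated by the Gaussian-model law. Its density is at most $\ell$, so it still satisfies (12). The proof of Theorem 3 uses no other property of $\ell$. ∎
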